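# Mean-based algorithms: The exact price in regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\gamma_t$-mean-based algorithm rarely plays an action whose average reward trails the leader by more than $\gamma_t$. This puts a ceiling on the play of bad actions. We ask whether, under bandit feedback, it also puts a floor under it.

We show that it does, and we determine the floor exactly. Let $\gamma_t$ be a regularly varying rate of order $t^{-\alpha+o(1)}$ with $0\le\alpha<1/3$. In every stochastic environment $\nu$, every $\gamma_t$-mean-based algorithm has regret at least
$$\big(C_\alpha(\nu)-o(1)\big)\sum_{t\le T}\frac{\log(1/\gamma_t)}{t\,\gamma_t^2},$$
where $C_\alpha(\nu)$ is the value of an explicit convex program. A single $\gamma_t$-mean-based algorithm attains this bound in all environments with a unique best action.

We also show that no mean-based algorithm has logarithmic regret in any environment with a suboptimal action, although every faster order of growth is achievable. Finally, we determine the order of the optimal worst-case regret for each of the above rates.

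## 1 Introduction

A learner is mean-based if it gives little probability to actions that have done badly so far. The comparison uses the rewards that each action would have earned over all past rounds, and a rate $\gamma_t$ sets both the tolerated deficit and the tolerated probability. Durmann and Kleber (2026) study which rates a learner can guarantee when it sees only its own rewards and does not know the horizon. This paper studies what such a guarantee forces the learner to do when the environment is benign.

### 1.1 Why should a ceiling imply a floor?

Consider i.i.d. rewards, and an action that is far worse than the best one. The definition only tells the learner to avoid this action. Two observations suggest that the learner must nevertheless keep playing it.

**Dominated actions can return.** The guarantee has to hold for every continuation of the rewards. In some continuations the bad action catches up with the leader, and the learner must then know its cumulative reward to within about $\gamma_t t$.

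**Past rewards cannot be sampled later.** Once the comeback starts, it is too late to observe the early rounds. The learner has to pay for that information in advance, whether or not a comeback occurs.

Neither difficulty arises with full feedback. There, following the leader is mean-based at every rate and has bounded regret on i.i.d. rewards. For bandit feedback, we ask three questions.

1. *How often must a mean-based algorithm play an action that it knows to be bad?*
2. *Can a mean-based algorithm have logarithmic regret?*
3. *Which rates are compatible with optimal worst-case regret?*

### 1.2 Contributions of this paper

The answers are expressed through
$$\Lambda_T=\sum_{t=1}^T\frac{\log(1/\gamma_t)}{t\,\gamma_t^2}.$$

1. We prove an analogue of the Lai–Robbins theorem. The optimal regret of a $\gamma_t$-mean-based algorithm in a stochastic environment $\nu$ with a unique best action is $(C_\alpha(\nu)+o(1))\Lambda_T$ (Theorems 1 and 2). The lower bound assumes nothing about the algorithm's regret in other environments.
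2. We show that every mean-based algorithm, whatever its rate, plays each suboptimal action $\omega(\log T)$ times in expectation. This threshold is sharp (Theorem 3).
3. With $k$ actions, the optimal worst-case regret has order $\sqrt{kT}+k\Lambda_T$ (Theorem 4). The fastest regular rate that permits $O(\sqrt T)$ regret therefore has order $\sqrt{\log t}\,/t^{1/4}$.

### 1.3 Related work

#### 1.3.1 Mean-based algorithms

The class is due to Braverman et al. (2018). Deng et al. (2022) and Durmann et al. (2026) prove convergence results for it in games.

The closest work is Durmann and Kleber (2026). They rule out rates $o(t^{-1/2})$ under bandit feedback and attain $O((\log t/t)^{1/4})$. They also give a mean-based version of Exp3 whose regret bound evaluates to $O(T^{11/12})$. They leave open a regret lower bound that holds for the whole class, which Theorems 1 and 4 supply. The idea of letting a dominated action overtake the leader comes from their proof. They hide the comeback itself, whereas our comeback is visible and we hide small changes in the rounds before it.

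#### 1.3.2 Stochastic and adversarial bandits

Exact asymptotic regret bounds by change of measure go back to Lai and Robbins (1985). Graves and Lai (1997) express such bounds as optimization problems.

Auer and Chiang (2016) show that $O(\log^\beta T)$ stochastic regret with $\beta<2$ conflicts with high-probability adversarial guarantees. Our proof of Theorem 3 uses their device of improving an action during one of a sequence of geometrically growing phases. Abbasi-Yadkori et al. (2018) and Zhong et al. (2021) study the cost of identifying the best action in hindsight at a fixed horizon.

Our algorithms build on Tsallis-INF and its self-bounding analysis (Zimmert and Seldin, 2021). We add action-dependent exploration as in Seldin and Slivkins (2014), centered reward estimates as in Wei and Luo (2018), and a test with a fallback in the spirit of Bubeck and Slivkins (2012).

#### 1.3.3 Regret and estimation

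The conflict between earning and estimating is well known (Erraqabi et al., 2017). In particular, estimating reward differences to accuracy $\gamma$ costs regret of order $\gamma^{-2}$ (Simchi-Levi and Wang, 2023; Ma et al., 2026; Sahu and Wells, 2026). Those trade-offs are minimax statements up to constant factors, for learners that must report estimates or confidence intervals. Liang and Bojinov (2023) add uniform exploration to a bandit algorithm to obtain inference at all times.

A mean-based learner reports nothing, and it needs fine comparisons only between nearly tied actions. We show that it still pays an estimation cost in each individual environment, and we identify the leading constant.

## 2 Preliminaries

We fix the model and then introduce the quantities that appear in our bounds.

### 2.1 Setting and notation

The number $k\ge2$ of actions is fixed. In round $t$, the algorithm draws $a_t$ from a distribution $p_t$ on $[k]$ that is determined by its past observations. It then observes the coordinate $x_t(a_t)$ of the reward vector $x_t\in[0,1]^k$. We write
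$$\sigma_t(a)=\sum_{s\le t}x_s(a),\qquad R_T^{\max}=\sup_{(x_t)}\max_a\ \mathbb E\sum_{t\le T}\big(x_t(a)-x_t(a_t)\big).$$

In a *stochastic environment* $\nu=(\nu_a)_{a\in[k]}$, all rewards are independent and $x_t(a)\sim\nu_a$. Let $\mu_a$ and $v_a$ be the mean and variance of $\nu_a$, and let $\Delta_a=\max_b\mu_b-\mu_a$. If $N_T(a)$ counts the plays of $a$ up to round $T$, the regret is $R_T(\nu)=\sum_a\Delta_a\,\mathbb E N_T(a)$.

We use two elementary inequalities. The series of the logarithm gives
$$1+z\ \ge\ \exp\!\big(z-(\tfrac12+r)z^2\big)\qquad\text{for }|z|\le r\le\tfrac12. \tag{1}$$
For a random variable $Y\ge0$ and an event $A$ of probability $\pi>0$, Jensen's inequality gives
$$\mathbb E\big[e^{-Y}\mathbf 1_A\big]\ \ge\ \pi\, e^{-\mathbb E[Y]/\pi}. \tag{2}$$

### 2.2 Definition of mean-based algorithms

A *rate* is a non-increasing sequence $\gamma_t\in(0,1]$ with limit zero.

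**Definition 1.** Action $a$ is *dominated at time $t$* if $\sigma_t(b)-\sigma_t(a)>\gamma_t t$ for some $b$. An algorithm is *$\gamma_t$-mean-based* if there is a time $t_1$ such that $\mathbb P(a_{t+1}=a)\le\gamma_t$ for every reward sequence, every $t\ge t_1$, and every $a$ that is dominated at time $t$. It is *mean-based* if this holds for some rate.

As in the proofs of Durmann and Kleber (2026), the probability is over the algorithm's sampling for a fixed reward sequence, and finitely many initial rounds are disregarded. If the sequence is drawn at random in advance, conditioning on it gives, for $t\ge t_1$,
$$\mathbb P(a_{t+1}=a)\le\gamma_t+\mathbb P(a\text{ is not dominated at time }t). \tag{3}$$

### 2.3 Regular rates

An eventually positive sequence $u_t$ is *regularly varying with index $\beta$* if $u_{\lfloor ct\rfloor}/u_t\to c^\beta$ for all $c>0$. It is *slowly varying* if $\beta=0$. We use the following standard facts (Bingham et al., 1987, Chapter 1).

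- **(R1)** The convergence is uniform for $c$ in compact subsets of $(0,\infty)$, and $u_t=t^{\beta+o(1)}$.
- **(R2)** If $\beta<0$, then $\sup_{s\ge t}u_s\sim u_t$. If $\beta>0$, then $\inf_{s\ge t}u_s\sim u_t$.
- **(R3)** If $\beta>-1$, then $\sum_{s\le t}u_s\sim tu_t/(\beta+1)$.

Every sequence $u_t\in(0,1]$ with limit zero has a *slow majorant*
$$\bar u_t=\sup_{s\ge1}\ u_s\min\Big\{1,\frac{\log(s+1)}{\log(t+1)}\Big\}.$$
This is a rate with $\bar u_t\ge u_t$. The sequence $\bar u_t\log(t+1)$ is non-decreasing, so $\bar u_t$ is slowly varying and $\bar u_t=\Omega(1/\log t)$.

**Definition 2.** A rate is *regular with exponent* $\alpha\in[0,1/2)$ if it is regularly varying with index $-\alpha$.

For a regular rate, put
$$L_t=\log\frac1{\gamma_t},\qquad \lambda_t=\sup_{s\ge t}\frac{L_s}{s\gamma_s^2},\qquad H_t=\sum_{s\le t}\frac1{\lambda_s},\qquad B_t=\frac{\gamma_t^2t^2}{2L_t},$$
where $B_t$ is used only for large $t$. Then $L_t$ is slowly varying and $\lambda_t$ is non-increasing. By (R2) and (R3),
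$$\lambda_t\sim\frac{L_t}{t\gamma_t^2},\qquad \sum_{t\le T}\lambda_t\sim\Lambda_T,\qquad B_t\sim\frac{t}{2\lambda_t}\sim(1-\alpha)H_t. \tag{4}$$
Since $t\lambda_t\to\infty$, we have $\log T=o(\Lambda_T)$. By (R1), uniformly for bounded $d\ge0$,
$$B_{\lceil(1+d)t\rceil}\sim\kappa(d)H_t,\qquad\text{where}\quad \kappa(d)=(1-\alpha)(1+d)^{2-2\alpha}. \tag{5}$$

### 2.4 The price of an environment

**Definition 3.** Let $\kappa_{ab}=\kappa(\max\{\Delta_a,\Delta_b\})$. The *price* of $\nu$ is
$$\boxed{\,C_\alpha(\nu)=\inf\Big\{\sum_a\Delta_an_a\ :\ n\in(0,\infty)^k,\quad \frac{v_a}{n_a}+\frac{v_b}{n_b}\le\kappa_{ab}\ \text{ for all }a\ne b\Big\}.\,} \tag{6}$$

The program has a simple interpretation. A Gaussian error of variance $B_t$ exceeds $\gamma_tt$ with probability about $\gamma_t$, so $B_t$ is the variance that the learner can afford when it compares two actions at time $t$. Playing $a$ with probability $n_a\lambda_s$ in round $s$ yields an estimate of $\sigma_t(a)$ with variance about $v_aH_t/n_a$. After round $t$, the earliest time at which both $a$ and $b$ can be in the lead is about $(1+\max\{\Delta_a,\Delta_b\})t$. By (5), each constraint says that the variance accumulated so far will be affordable at that time.

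## 3 Mean-based algorithms with optimal exploration

Throughout this section, $\gamma_t$ is regular with exponent $\alpha<1/3$. We describe one scheme and two ways to choose its exploration.

We first need a safety margin that vanishes slowly. By (5) and (R2), there is a sequence $\omega_t\to0$ such that, for large $t$,
$$\kappa(d)H_t\le(1+\omega_t)B_T\qquad\text{whenever }0\le d\le1\text{ and }T\ge(1+d)t. \tag{7}$$
Using a slow majorant, fix a slowly varying rate $\rho_t$ with $\rho_t^2\ge\max\{\omega_t,1/L_t\}$ for large $t$. Then
$$\lambda_t\rho_t^{-2}=o(\gamma_t),\qquad\text{and}\qquad \gamma_t=o(\rho_t^{\,j})\ \text{ for every fixed }j. \tag{8}$$
The first relation is where $\alpha<1/3$ is needed. Choose $t_0$ so that $\rho_t\le1/4$ and $k\lambda_t\rho_t^{-2}\le1/2$ for all $t\ge t_0$.

### 3.1 Tsallis-INF with constant exploration factors

Let $\operatorname{clip}$ denote projection onto $[0,1]$. Starting from $\hat\mu_0=\hat\sigma_0=0$, the scheme computes
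$$g_t(a)=\frac{x_t(a)-\hat\mu_{t-1}(a)}{p_t(a)}\mathbf 1[a_t=a],\qquad \hat x_t=\hat\mu_{t-1}+g_t,$$
$$\hat\sigma_t=\sum_{s\le t}\hat x_s,\qquad \hat\mu_t(a)=\operatorname{clip}\big(\hat\sigma_t(a)/t\big).$$
Its Tsallis-INF weights are
$$w_t(a)=\frac{t}{(\zeta_t-\hat\sigma_{t-1}(a))^2}, \tag{9}$$
where $\zeta_t>\max_a\hat\sigma_{t-1}(a)$ is the unique number that makes the weights sum to one.

The scheme plays uniformly for $t\le t_0$. Afterwards it plays
$$p_t(a)=\Big(1-\lambda_t\sum_bn_t(b)\Big)w_t(a)+\lambda_tn_t(a),$$
with *exploration factors* $n_t(a)\in[\rho_t,\rho_t^{-2}]$ chosen from past observations. For every $t>t_0$, this ensures
$$p_t(a)\ge w_t(a)/2,\qquad\text{and}\qquad p_s(a)\ge\rho_t\lambda_t\ \text{ for all }s\le t. \tag{10}$$

**Proposition 1.** *With $n_t(a)=4$, the scheme is $\gamma_t$-mean-based and*
$$R_T^{\max}\le44\sqrt{kT}+(4+o(1))\,k\Lambda_T.$$
*In every stochastic environment with a unique best action, $R_T(\nu)=O(\Lambda_T)$.*

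### 3.2 Exploration with a variance budget

To reach the exact constant, we solve an empirical version of (6). Because the rewards may be adversarial, we also monitor the variance that has actually accumulated. Define
$$V_t(a)=\sum_{s\le t}g_s(a)^2,\qquad \hat v_t(a)=\operatorname{clip}\Big(\frac1t\sum_{s\le t}\frac{x_s(a)^2\,\mathbf 1[a_s=a]}{p_s(a)}-\hat\mu_t(a)^2\Big),$$
$$\hat\Delta_t(a)=\max_b\hat\mu_t(b)-\hat\mu_t(a),\qquad \hat\kappa_t(a,b)=\kappa\big(\max\{\hat\Delta_t(a),\hat\Delta_t(b)\}\big).$$
After each round $t\ge t_0$, the *budgeted algorithm* tests whether
$$V_t(a)+V_t(b)\le(1-\rho_t)\,\hat\kappa_t(a,b)\,H_t\qquad\text{for all }a\ne b. \tag{11}$$

- If the test fails, it sets $n_{t+1}(a)=\rho_{t+1}^{-2}$ for all $a$.
- If the test passes, it lets $n_{t+1}$ minimize $\sum_a\hat\Delta_t(a)n(a)$ over $n\in[\rho_{t+1},\rho_{t+1}^{-2}]^k$, subject to
$$\frac{\hat v_t(a)}{n(a)}+\frac{\hat v_t(b)}{n(b)}\le(1-2\rho_{t+1})\,\hat\kappa_t(a,b)\qquad\text{for all }a\ne b. \tag{12}$$

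Ties are broken lexicographically. For $n\equiv\rho_{t+1}^{-2}$, the left side of (12) is at most $1/8$ and the right side is at least $1/3$. The program is therefore feasible, and (12) holds for $n_{t+1}$ after either outcome of the test.

**Proposition 2.** *The budgeted algorithm is $\gamma_t$-mean-based. In every stochastic environment with a unique best action,*
$$\limsup_{T\to\infty}R_T(\nu)/\Lambda_T\le C_\alpha(\nu).$$
*Moreover, $R_T^{\max}\le44\sqrt{kT}+(1+o(1))\,kL_T\Lambda_T$, which is $O(\sqrt{kT})$ when $\alpha<1/4$.*

The idea is that a deficit shrinks by at most one per round. A passed test therefore certifies that the variance will be affordable whenever the pair comes to compete for the lead. While the test fails, the algorithm explores so much that hardly any new variance accrues. We prove both propositions in Appendix A.

## 4 Lower bound

No mean-based algorithm improves on Proposition 2, even in a single environment.

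**Theorem 1.** *Let $\gamma_t$ be regular with exponent $\alpha$. For every $\gamma_t$-mean-based algorithm and every stochastic environment $\nu$,*
$$\liminf_{T\to\infty}\frac{R_T(\nu)}{\Lambda_T}\ge C_\alpha(\nu),\qquad\text{and}\qquad \liminf_{T\to\infty}\frac{\mathbb EN_T(a)}{\Lambda_T}\ge\frac{v_a}{\kappa(\Delta_a)}\quad\text{if }\Delta_a>0.$$

Fix the algorithm, the environment, and $\varepsilon>0$. Let $q_s(c)=\mathbb P_\nu(a_s=c)$. The core of the proof is that the variance budget binds every mean-based algorithm, whichever estimates it uses.

**Lemma 1.** *For all $a\ne b$ and all sufficiently large $t$,*
$$W_t:=\sum_{s\le t}\ \sum_{c\in\{a,b\}}\frac{v_c}{q_s(c)+\varepsilon\lambda_s}\ \le\ (1+\varepsilon)\,\kappa_{ab}H_t.$$

The argument has three steps.

- **Section 4.1:** We continue $\nu$ into a tie between $a$ and $b$, and construct two perturbations that break the tie.
- **Section 4.2:** A change of measure among these three environments proves Lemma 1.
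- **Section 4.3:** We combine the budgets of all time scales to bound the number of plays.

### 4.1 Selection of three environments

Suppose that the inequality in Lemma 1 fails for infinitely many $t$. All limits in Sections 4.1 and 4.2 are taken along these $t$.

Put $d=\max\{\Delta_a,\Delta_b\}$. Fix $\delta>0$ with
$$(1+\delta)^2\kappa(d+\delta)<(1+\varepsilon)\kappa(d), \tag{13}$$
and let $T=\lceil(1+d+\delta)t\rceil$.

**The tie.** Under $\mathbb P_0$, the first $t$ reward vectors are drawn from $\nu$. In rounds $t<s\le T$, each $c\in\{a,b\}$ receives the fixed reward $(\Delta_c+\delta)t/(T-t)\in[0,1]$, and all other actions receive zero.

The expected totals of $a$ and $b$ at time $T$ are equal, and they exceed every other expected total by at least $\delta t$. By the law of large numbers, the other actions are dominated with probability tending to one. Hence (3) gives
$$\pi:=\mathbb P_0\big(a_{T+1}\in\{a,b\}\big)\to1. \tag{14}$$

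**The perturbations.** We change the rewards most in the rounds where the algorithm is least likely to look. For $s\le t$ and $c\in\{a,b\}$, let
$$\theta_s(c)=\frac{u}{q_s(c)+\varepsilon\lambda_s},\qquad\text{where}\quad u=\frac{(1+\delta)\gamma_TT}{W_t}.$$
Since $W_t>\kappa_{ab}H_t$, relation (4) gives $u=O(\gamma_t\lambda_t)$. As $\lambda_s\ge\lambda_t$, it follows that $r:=\max_{s,c}\theta_s(c)=O(\gamma_t)$, which tends to zero.

The laws $\mathbb P_+$ and $\mathbb P_-$ differ from $\mathbb P_0$ only in the rewards of $a$ and $b$ in rounds $s\le t$. These rewards remain independent, with densities
$$1\pm\theta_s(a)(x-\mu_a)\ \text{ relative to }\nu_a,\qquad 1\mp\theta_s(b)(x-\mu_b)\ \text{ relative to }\nu_b.$$
Their means move by $\pm\theta_s(a)v_a$ and $\mp\theta_s(b)v_b$. Therefore
$$\mathbb E_\pm[\sigma_T(a)-\sigma_T(b)]=\pm uW_t=\pm(1+\delta)\gamma_TT.$$

By Hoeffding's inequality, $b$ fails to be dominated under $\mathbb P_+$ with probability at most $\exp(-\delta^2\gamma_T^2T)$. This is eventually below $\gamma_T$, because $\alpha<1/2$. The same holds for $a$ under $\mathbb P_-$. By (3),
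$$\mathbb P_+(a_{T+1}=b)+\mathbb P_-(a_{T+1}=a)\le4\gamma_T. \tag{15}$$

### 4.2 The variance budget

For $s\le t$, define
$$\xi_s=\theta_s(a)(x_s(a)-\mu_a)\mathbf 1[a_s=a]-\theta_s(b)(x_s(b)-\mu_b)\mathbf 1[a_s=b].$$
On the observations up to time $T$ and the action $a_{T+1}$, the likelihood ratio of $\mathbb P_\pm$ to $\mathbb P_0$ is $\prod_{s\le t}(1\pm\xi_s)$. By (1), both ratios are at least $e^{-Y}$, where
$$Y=\Big|\sum_{s\le t}\xi_s\Big|+\big(\tfrac12+r\big)\sum_{s\le t}\xi_s^2.$$
Combining (15) with (2) gives
$$4\gamma_T\ \ge\ \mathbb E_0\big[e^{-Y}\mathbf 1[a_{T+1}\in\{a,b\}]\big]\ \ge\ \pi e^{-\mathbb E_0[Y]/\pi}.$$
By (14), this means that
$$\liminf\ \mathbb E_0[Y]/L_T\ge1. \tag{16}$$

On the other hand, the $\xi_s$ are martingale differences under $\mathbb P_0$, and $\mathbb P_0(a_s=c)=q_s(c)$ for $s\le t$. Thus $\mathbb E_0[Y]\le\sqrt Q+(\frac12+r)Q$, where
$$Q=\sum_{s\le t}\mathbb E_0\xi_s^2=\sum_{s\le t}\sum_{c\in\{a,b\}}q_s(c)\,v_c\,\theta_s(c)^2\ \le\ u^2W_t=2L_T\,\frac{(1+\delta)^2B_T}{W_t}.$$
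We assumed $W_t>(1+\varepsilon)\kappa(d)H_t$, and (5) gives $B_T\sim\kappa(d+\delta)H_t$. By (13), $\limsup Q/(2L_T)<1$. Since $L_T\to\infty$ and $r\to0$, we get $\limsup\mathbb E_0[Y]/L_T<1$. This contradicts (16) and proves Lemma 1. ∎

### 4.3 From the budget to the number of plays

Let $y_s(c)=q_s(c)/\lambda_s+\varepsilon$. For a pair $a\ne b$, put
$$h_s=\frac{v_a}{y_s(a)}+\frac{v_b}{y_s(b)}-(1+\varepsilon)\kappa_{ab},\qquad S_t=\sum_{s\le t}\frac{h_s}{\lambda_s}=W_t-(1+\varepsilon)\kappa_{ab}H_t.$$
By Lemma 1, there is a constant $K$ with $S_t\le K$ for all $t$. Since $\lambda_s$ is non-increasing, summation by parts gives
$$\sum_{s\le T}\lambda_sh_s=\lambda_T^2S_T+\sum_{s<T}(\lambda_s^2-\lambda_{s+1}^2)S_s\le K\lambda_1^2. \tag{17}$$

Consider the weighted averages
$$\bar n_c=\frac{\sum_{s\le T}\lambda_sy_s(c)}{\sum_{s\le T}\lambda_s}=\frac{\mathbb EN_T(c)}{\sum_{s\le T}\lambda_s}+\varepsilon.$$
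Divide (17) by $\sum_{s\le T}\lambda_s$, which diverges, and apply Jensen's inequality to $y\mapsto1/y$. For large $T$ and all pairs, we obtain
$$\frac{v_a}{\bar n_a}+\frac{v_b}{\bar n_b}\le(1+2\varepsilon)\kappa_{ab}.$$
Hence $(1+2\varepsilon)\bar n$ is feasible in (6), and
$$C_\alpha(\nu)\le(1+2\varepsilon)\Big(\frac{R_T(\nu)}{\sum_{s\le T}\lambda_s}+k\varepsilon\Big).$$
Pairing a suboptimal action $a$ with a best action also gives $(1+2\varepsilon)\bar n_a\ge v_a/\kappa(\Delta_a)$. Letting $T\to\infty$ and then $\varepsilon\to0$ proves Theorem 1. ∎

## 5 Mean-based algorithms and regret

We now answer the three questions from the introduction.

### 5.1 The exact price

Theorem 1 and Proposition 2 together give our main result.

**Theorem 2.** *Let $\gamma_t$ be regular with exponent $\alpha<1/3$. There is a $\gamma_t$-mean-based algorithm with*
$$\lim_{T\to\infty}R_T(\nu)/\Lambda_T=C_\alpha(\nu)$$
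*in every stochastic environment with a unique best action. No $\gamma_t$-mean-based algorithm has a limit inferior below $C_\alpha(\nu)$ in any stochastic environment.*

For example, take $\gamma_t=t^{-\alpha}$ with $0<\alpha<1/3$ and two actions, the worse of which has gap $\Delta>0$ and variance $v>0$. The optimal regret is
$$(1+o(1))\,\frac{\Delta\,v}{2(1-\alpha)(1+\Delta)^{2-2\alpha}}\ T^{2\alpha}\log T.$$

The price differs from the Lai–Robbins constant in two ways.

- **A large gap hardly helps.** Over the whole range of gaps, the required number of plays $v\Lambda_T/\kappa(\Delta)$ changes by a factor of at most four.
- **Bad actions interact.** With two or more identical suboptimal actions, symmetry and convexity give the optimal factor $n_a=2v/\kappa(\Delta)$ for each. Adding a second bad action thus doubles the exploration of the first, because the two might later compete for the lead.

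The range of exponents is complete except for the endpoint $1/3$. Indeed, (3) and Hoeffding's inequality give $\mathbb EN_T(a)\le\sum_{t\le T}\gamma_t+O(1)=T^{1-\alpha+o(1)}$ for suboptimal $a$. When $\alpha>1/3$ and $v_a>0$, this ceiling lies below the floor $T^{2\alpha+o(1)}$ of Theorem 1, so no algorithm exists.

### 5.2 Can mean-based algorithms have logarithmic regret?

The next result needs neither a regular rate nor noisy rewards.

**Theorem 3.**

1. *For every mean-based algorithm, every stochastic environment, and every action with $\Delta_a>0$, we have $\mathbb EN_T(a)/\log T\to\infty$.*
2. *Suppose $f(T)/\log T\to\infty$. Then some mean-based algorithm has $R_T^{\max}=O(\sqrt{kT})$, and has $R_T(\nu)=o(f(T))$ in every stochastic environment with a unique best action.*

*Proof.* For the first part, enlarge the rate if necessary so that $\gamma_t\ge t^{-1/4}$. Take $t$ large and set $T=4t$.

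Under $\mathbb P_0$, the first $2t$ reward vectors are drawn from $\nu$. In the next $2t$ rounds, $a$ receives $\Delta_a-4\gamma_T\in[0,1]$ and the other actions receive zero. At time $T$, action $a$ trails a best action of $\nu$ by $2\gamma_TT$ in expectation.

Under $\mathbb P_1$, each reward of $a$ in rounds $t<s\le2t$ is in addition replaced by $1$, independently with probability $\delta=16\gamma_T/(1-\mu_a)$. This adds $4\gamma_TT$ to its expected total. Now $a$ leads every other action by at least $2\gamma_TT$ in expectation.

Under either law, a difference of two totals falls $\gamma_TT$ below its mean with probability at most $\exp(-2\gamma_T^2T)\le\gamma_T$, by Hoeffding's inequality. For $A=\{a_{T+1}\ne a\}$, inequality (3) yields
$$\pi:=\mathbb P_0(A)\ge1-2\gamma_T,\qquad \mathbb P_1(A)\le2k\gamma_T.$$

Let $N=N_{2t}(a)-N_t(a)$. As a measure, the modified reward law is at least $(1-\delta)\nu_a$. Together with (2), this gives
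$$2k\gamma_T\ \ge\ \mathbb P_1(A)\ \ge\ \mathbb E_0\big[(1-\delta)^N\mathbf 1_A\big]\ \ge\ \pi(1-\delta)^{\mathbb E_0[N]/\pi}.$$
As $t\to\infty$, we have $\gamma_T\to0$, $\delta\to0$, and $\pi\to1$. Hence $\mathbb E_\nu N=\mathbb E_0N\to\infty$. Summing over $t=1,2,4,\dots$ proves the first part.

For the second part, use a slow majorant to obtain a slowly varying rate with $\gamma_t\ge(\log t/f(t))^{1/4}$ for large $t$. Since $L_t\le1/\gamma_t$,
$$\Lambda_T\le\gamma_T^{-3}(1+\log T).$$
The right side is $o(f(T))$. It is also $O(\log^4T)$, because $\gamma_T=\Omega(1/\log T)$. Proposition 1 completes the proof. ∎

Consequently, UCB1 (Auer et al., 2002a) and Tsallis-INF are not mean-based at any rate, since both have logarithmic regret when the best action is unique. This holds for Tsallis-INF even though it follows the regularized leader on unbiased reward estimates.

### 5.3 Worst-case regret

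**Theorem 4.** *There are universal constants $c_1,c_2>0$ with the following property. Let $\gamma_t$ be regular with exponent $\alpha<1/3$. Every $\gamma_t$-mean-based algorithm satisfies*
$$R_T^{\max}\ge c_1\big(\sqrt{kT}+k\Lambda_T\big)$$
*for all large $T$. Some $\gamma_t$-mean-based algorithm satisfies $R_T^{\max}\le c_2(\sqrt{kT}+k\Lambda_T)$ for all large $T$.*

*Proof.* The upper bound is Proposition 1.

For the lower bound, every bandit algorithm has $R_T^{\max}\ge\sqrt{kT}/20$ when $T\ge k$ (Auer et al., 2002b, Theorem 5.1). Next, let action 1 always pay $1$, and let the other actions be Bernoulli$(1/2)$. Since $\kappa(1/2)\le9/4$, Theorem 1 gives
$$R_T(\nu)\ge\Big(\frac{k-1}{18}-o(1)\Big)\Lambda_T.$$
Averaging over reward sequences shows that $R_T^{\max}\ge R_T(\nu)$. ∎

The table lists some consequences for fixed $k$.

| Rate $\gamma_t$ | Asymptotic value of $\Lambda_T$ | Order of optimal worst-case regret |
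|---|---|---|
| $1/\log t$ | $\frac13\log^3T\,\log\log T$ | $\sqrt T$ |
| $t^{-\alpha}$, $0<\alpha<1/4$ | $\frac12T^{2\alpha}\log T$ | $\sqrt T$ |
| $\sqrt{\log t}\,/t^{1/4}$ | $\frac12\sqrt T$ | $\sqrt T$ |
| $(\log t/t)^{1/4}$ | $\frac12\sqrt{T\log T}$ | $\sqrt{T\log T}$ |
| $t^{-\alpha}$, $1/4\le\alpha<1/3$ | $\frac12T^{2\alpha}\log T$ | $T^{2\alpha}\log T$ |

For $\alpha>0$, (R3) gives $\Lambda_T\sim\log T/(2\gamma_T^2)$, while $\Lambda_T=T^{o(1)}$ for $\alpha=0$. A regular rate is therefore compatible with $O(\sqrt T)$ regret exactly when $\gamma_t=\Omega(\sqrt{\log t}\,/t^{1/4})$.

## 6 Conclusion

Under bandit feedback, a learner that promises to avoid bad actions on every reward sequence must keep playing them on i.i.d. rewards. We have determined the resulting regret, including its leading constant. The same floor applies to a player whose opponents use fixed mixed strategies: a smaller rate raises the number of times it must play an inferior reply with noisy payoff.

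Three cases remain open. We have not treated the exponent $\alpha=1/3$. Our matching upper bound assumes a unique best action. Finally, when all suboptimal actions have deterministic rewards, $C_\alpha(\nu)$ is zero, and we only locate the optimal regret between $\omega(\log T)$ and $o(\Lambda_T)$.

## Appendix A: Additional proofs

### A.1 The mean-based property of both algorithms

Fix a reward sequence and a large time $T$. Write $\gamma,\rho,\lambda,L$ for the values at time $T$. All asymptotic bounds in this subsection are uniform over reward sequences.

We show that, with probability $1-o(\gamma)$, every action dominated at time $T$ has $p_{T+1}(a)=o(\gamma)$. This implies Definition 1.

**Step 1: Three likely events.** Let $\mathbb E_s$ denote expectation given the first $s-1$ rounds. Consider the martingales
$$M_t(a)=\hat\sigma_t(a)-\sigma_t(a)=\sum_{s\le t}\big(g_s(a)-\mathbb E_s[g_s(a)]\big),\qquad U_t(a)=\sum_{s\le t}\big(g_s(a)^2-\mathbb E_s[g_s(a)^2]\big).$$
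We have $\mathbb E_s[g_s(a)^2]\le p_s(a)^{-1}$ and $\mathbb E_s[g_s(a)^4]\le p_s(a)^{-3}$. By (10), the second moments of $M_T(a)$ and $U_T(a)$ are at most $T/(\rho\lambda)$ and $T/(\rho\lambda)^3$. Kolmogorov's maximal inequality and (4) show that
$$|M_t(a)|\le\rho^2T/4\quad\text{for all }a\text{ and }t\le T, \tag{E1}$$
$$|U_t(a)|\le\rho^2H_T\quad\text{for all }a\text{ and }t\le T, \tag{E2}$$
except with probability $O(1/(\rho^7T\lambda))=O(\gamma^2\rho^{-7})$. By (8), this is $o(\gamma)$.

The third event comes from an exponential supermartingale of the kind used by Fan et al. (2015). Let $\theta=2L/(\gamma T)$, so that $\theta^2B_T=2L$. Let $r=\theta/(\rho\lambda)$, which is $O(\gamma/\rho)=o(\rho)$.

For $a\ne b$, put $\xi_s=g_s(a)-g_s(b)$. At most one of the two terms is nonzero, so $|\theta\xi_s|\le r$ and $\xi_s^2=g_s(a)^2+g_s(b)^2$. By (1),
$$\mathbb E_s\exp\!\big(\theta\xi_s-(\tfrac12+r)\theta^2\xi_s^2\big)\le1+\theta\,\mathbb E_s\xi_s\le\exp(\theta\,\mathbb E_s\xi_s).$$
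Iterating this and applying Markov's inequality gives, for all $a\ne b$,
$$\theta\big(M_T(a)-M_T(b)\big)\le(\tfrac12+r)\,\theta^2\big(V_T(a)+V_T(b)\big)+(1+\rho/4)L, \tag{E3}$$
except with probability $k^2\gamma e^{-\rho L/4}$. This is $o(\gamma)$ because $\rho L\ge\sqrt L$.

From now on, assume (E1)–(E3). Let $a$ be dominated, let $b$ maximize $\sigma_T$, and put $D=\sigma_T(b)-\sigma_T(a)>\gamma T$.

**Step 2: A close pair is within budget.** We claim that
$$D\le\rho^2T\quad\Longrightarrow\quad V_T(a)+V_T(b)\le(1-\rho/2)B_T. \tag{18}$$

With constant factors $n_t(a)=4$, event (E2) gives $V_T(a)+V_T(b)\le(\frac12+o(1))H_T$. Since $B_T\sim(1-\alpha)H_T$ and $1-\alpha>2/3$, the claim follows.

For the budgeted algorithm, let $\tau$ be the last time in $[t_0,T]$ at which test (11) passes. Set $\tau=t_0$ if there is no such time. Every round $\tau+2\le s\le T$ has $p_s(c)\ge\lambda_s\rho_s^{-2}$ for all $c$. We bound round $\tau+1$ directly and use (E2) for the later rounds. With (R3), (4), and (8), this gives
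$$V_T(c)-V_\tau(c)\le\frac1{(\rho\lambda)^2}+\sum_{s\le T}\frac{\rho_s^2}{\lambda_s}+2\rho^2H_T=O(\rho^2B_T). \tag{19}$$

It remains to bound $V_\tau(a)+V_\tau(b)$. If no test passed, this sum is $O(1)$. If the test passed at $\tau\le T/3$, the sum is at most
$$\kappa(1)H_{\lfloor T/3\rfloor}\sim(2/3)^{2-2\alpha}B_T.$$
In both cases, (18) follows from (19).

Now let $\tau>T/3$. For $c\in\{a,b\}$, we have $\sigma_\tau(c)\ge\sigma_T(c)-(T-\tau)$. We also have $\max_{c'}\sigma_\tau(c')\le\sigma_T(b)$. Thus $c$ trails the leader at time $\tau$ by at most $T-\tau+\rho^2T$. Clipping does not increase estimation errors, so (E1) gives
$$\hat\Delta_\tau(c)\le d+5\rho^2,\qquad\text{where}\quad d=\min\{1,(T-\tau)/\tau\}.$$

On $[0,1]$, the function $\kappa$ is increasing, Lipschitz, and at least $2/3$. Moreover, $\rho_\tau\ge\rho$, and $\omega_\tau\le\rho_\tau^2=O(\rho^2)$ by slow variation. Since $T\ge(1+d)\tau$, the passed test and (7) give
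$$V_\tau(a)+V_\tau(b)\le(1-\rho)\big(1+O(\rho^2)\big)\kappa(d)H_\tau\le\big(1-\rho+O(\rho^2)\big)B_T.$$
Adding (19) proves (18).

**Step 3: The dominated action is recognized.** If $D\le\rho^2T$, then (E3) and (18) give
$$M_T(a)-M_T(b)\le\frac{\gamma T}{2}\Big[(1+2r)\big(1-\tfrac\rho2\big)+1+\tfrac\rho4\Big]\le\Big(1-\frac\rho{10}\Big)\gamma T.$$
Hence $\hat\sigma_T(b)-\hat\sigma_T(a)\ge\rho\gamma T/10$. If $D>\rho^2T$, then (E1) gives the larger lower bound $\rho^2T/2$.

In either case, (9) yields $w_{T+1}(a)=O(1/(\rho^2\gamma^2T))=O(\lambda)$. Therefore $p_{T+1}(a)=O(\lambda\rho^{-2})$, which is $o(\gamma)$ by (8). ∎

### A.2 Regret of the scheme

**Lemma 2.** *Set $n_t=0$ for $t\le t_0$. For any choice of the later exploration factors, the regret against any action on any reward sequence is at most*
$$44\sqrt{kT}+\sum_{t\le T}\lambda_t\,\mathbb E\sum_an_t(a)+O(1),$$
*where the last term depends only on $k$ and the rate. In a stochastic environment with a unique best action,*
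$$R_T(\nu)\le\sum_{t\le T}\lambda_t\,\mathbb E\sum_a\Delta_an_t(a)+O(\log T).$$

*Proof.* We adapt the analysis of Zimmert and Seldin (2021) to our estimator. On the probability simplex, let
$$\psi(w)=2\Big(\sum_a\sqrt{w(a)}-1\Big),\qquad \Phi_t(\sigma)=\max_w\big\{\langle w,\sigma\rangle+\sqrt t\,\psi(w)\big\}.$$
The first-order conditions show that $w_t$ attains $\Phi_t(\hat\sigma_{t-1})$. Fix an action $a^*$, and put $G_t=\sum_{a\ne a^*}\sqrt{w_t(a)/t}$. Then
$$\Phi_t(\hat\sigma_{t-1})-\Phi_{t-1}(\hat\sigma_{t-1})\le\big(\sqrt t-\sqrt{t-1}\big)\psi(w_t)\le2G_t. \tag{20}$$

Let $\ell$ maximize $w_t$, and let $z_a=\hat x_t(a)-\hat x_t(\ell)$. Write $u_a=\sqrt{w(a)}-\sqrt{w_t(a)}$. The first-order conditions also give
$$J_t:=\Phi_t(\hat\sigma_t)-\Phi_t(\hat\sigma_{t-1})-\langle w_t,\hat x_t\rangle=\max_w\sum_a\Big[\big(2u_a\sqrt{w_t(a)}+u_a^2\big)z_a-\frac{\sqrt t\,u_a^2}{\sqrt{w_t(a)}}\Big].$$

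By (10), $\sqrt{w_t(c)}/p_t(c)\le\sqrt{2/(\rho_t\lambda_t)}$ for all $c$ and $t>t_0$. Since $w_t(a)\le w_t(\ell)$ and $t\rho_t\lambda_t\to\infty$, we get
$$|z_a|\sqrt{w_t(a)}\le1+\sqrt{2/(\rho_t\lambda_t)}\le\sqrt t/2$$
after a deterministic time. From then on, each summand is at most
$$2u_a\sqrt{w_t(a)}\,z_a-\frac{\sqrt t\,u_a^2}{2\sqrt{w_t(a)}}\ \le\ \frac{2\,w_t(a)^{3/2}z_a^2}{\sqrt t}.$$
We have $z_\ell=0$. For $a\ne\ell$,
$$\mathbb E_t[z_a^2]\le2+\frac2{p_t(a)}+\frac2{p_t(\ell)}\le\frac{10}{w_t(a)}.$$
Thus $\mathbb E_tJ_t\le20\sum_{a\ne\ell}\sqrt{w_t(a)/t}\le20G_t$. The finitely many earlier rounds contribute $O(1)$, because $J_t\le2\|\hat x_t\|_\infty$.

We now telescope, using (20), $\Phi_0(0)=0$, $\Phi_T(\hat\sigma_T)\ge\hat\sigma_T(a^*)$, and the unbiasedness of $\hat x_t$. This gives
$$\mathbb E\sum_{t\le T}\big(x_t(a^*)-\langle w_t,x_t\rangle\big)\le22\sum_{t\le T}\mathbb EG_t+O(1). \tag{21}$$
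The first claim follows from $G_t\le\sqrt{k/t}$ and from $\langle w_t-p_t,x_t\rangle\le\lambda_t\sum_an_t(a)$ for $t>t_0$.

In the stochastic case, let $a^*$ be the best action and average (21) over the rewards. Its left side becomes $S=\sum_{t\le T}\sum_a\Delta_a\mathbb Ew_t(a)$. For $a\ne a^*$,
$$22\sqrt{w_t(a)/t}\le\frac{\Delta_aw_t(a)}2+\frac{242}{\Delta_at}.$$
Hence $S\le S/2+O(\log T)$. The second claim follows from $p_t(a)\le w_t(a)+\lambda_tn_t(a)$ for $t>t_0$. ∎

Section A.1 and Lemma 2 prove Proposition 1. For large $T$, we have $n_t(a)\le\rho_T^{-2}\le L_T$ for all $t\le T$, which gives the worst-case bound in Proposition 2.

### A.3 Exploration cost of the budgeted algorithm

Fix a stochastic environment with a unique best action. Expectations now also average over the rewards. By Lemma 2 and $\log T=o(\Lambda_T)$, it suffices to prove
$$\limsup_{t\to\infty}\ \mathbb E\sum_a\Delta_an_{t+1}(a)\le C_\alpha(\nu). \tag{22}$$

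**Step 1: The estimates converge.** Let
$$Z_t=\max_a\big(|\hat\mu_t(a)-\mu_a|+|\hat v_t(a)-v_a|\big)\le2.$$
Before clipping, the errors in the estimated first and second moments are averages of $t$ martingale differences. By (10), each difference has variance at most $1/(\rho_t\lambda_t)$. Hence
$$\mathbb EZ_t=O\big((t\rho_t\lambda_t)^{-1/2}\big)=O(\gamma_t).$$
We also have $|\hat\Delta_t(a)-\Delta_a|\le2Z_t$ and $|\hat\kappa_t(a,b)-\kappa_{ab}|=O(Z_t)$.

**Step 2: The test rarely fails.** Fix $a\ne b$. For $s>t_0$, the factors $n_s$ satisfy (12) and are at least $\rho_s$. Therefore
$$\mathbb E_s\big[g_s(a)^2+g_s(b)^2\big]=\sum_{c\in\{a,b\}}\frac{v_c+(\mu_c-\hat\mu_{s-1}(c))^2}{p_s(c)}\le\frac{(1-2\rho_s)\kappa_{ab}+O(Z_{s-1}/\rho_s)}{\lambda_s}.$$
We sum this over $s\le t$ and account for each part.

- The main terms add up to at most $(1-2\rho_t)\kappa_{ab}H_t$, since $\rho_s\ge\rho_t$.
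- By (R3), the error terms have total expectation $O\big(\sum_{s\le t}\gamma_s/(\rho_s\lambda_s)\big)=O(\gamma_tH_t/\rho_t)$.
- The first $t_0$ rounds contribute $O(1)$.

The difference between $V_t(a)+V_t(b)$ and this sum of conditional expectations is a martingale. By the fourth-moment bound used for (E2), its expected absolute value is
$$O\Big(\sqrt{t/(\rho_t\lambda_t)^3}\Big)=O(\gamma_tH_t/\rho_t).$$
Finally, the threshold in (11) is at least $(1-\rho_t)\kappa_{ab}H_t-O(Z_tH_t)$.

So if the test fails for the pair $a,b$, a nonnegative random variable with mean $O(\gamma_tH_t/\rho_t)$ exceeds $\rho_t\kappa_{ab}H_t$. Markov's inequality and a union bound over pairs give
$$\mathbb P(\text{test (11) fails at time }t)=O(\gamma_t/\rho_t^2).$$

**Step 3: A passed test gives nearly optimal factors.** Fix $n^*\in(0,\infty)^k$ that satisfies all constraints of (6) strictly. Let $A_t$ be the event that the test passes at time $t$ and $Z_t\le\sqrt{\gamma_t}$.

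For large $t$, the vector $n^*$ lies in $[\rho_{t+1},\rho_{t+1}^{-2}]^k$, and on $A_t$ it satisfies (12). On this event, the optimality of $n_{t+1}$ implies
$$\sum_a\Delta_an_{t+1}(a)\le\sum_a\Delta_an_a^*+O\big(\sqrt{\gamma_t}\,\rho_t^{-2}\big).$$
By Steps 1 and 2, the complement of $A_t$ has probability $O(\sqrt{\gamma_t}+\gamma_t\rho_t^{-2})$. There, the left side is at most $k\rho_{t+1}^{-2}$. By (8),
$$\mathbb E\sum_a\Delta_an_{t+1}(a)\le\sum_a\Delta_an_a^*+o(1).$$

Multiplying a feasible point of (6) by any number larger than one makes it strictly feasible. Taking the infimum over $n^*$ therefore proves (22), and with it Proposition 2. ∎
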